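# The Locality of Message-Passing Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel consistency asks whether the per-thread logs of a message-passing program can be interleaved into one run that respects FIFO order and the channel capacities. Shi, Møldrup, Mathur and Pavlogiannis charted the cost of deciding this. We ask how much of an execution must be seen to expose a widespread inconsistency. Here the reads-from relation is given, and more than an $\varepsilon$ fraction of the $n$ messages must be deleted to restore consistency.

The answer depends on how many unbounded channels have both several senders and several receivers. Suppose that there is at most one, that there are $t$ threads, and that the bounded channels have total capacity $K$. Then some $O(3^t t^2(K+1)/\varepsilon^2)$ messages are already inconsistent, and the dependence on $\varepsilon$ is optimal. If $t$, $K$, $\varepsilon$ and the number of channels are fixed, $O(\log n)$ queries find an inconsistent set. With two such channels, these guarantees fail. On three threads, every inconsistent set can have size $\Omega(n)$, and testing requires $\Omega(n)$ queries. On two threads, every inconsistent set can have size $\Omega(\sqrt{n/\log n})$.

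## 1 Introduction

Tools that analyze concurrent programs often know what each thread did, but not how the threads were interleaved. They must then decide whether any legal interleaving exists. This *consistency* question arises in model checking, in predictive testing, and in validating implementations of communication primitives.

For the FIFO channels of languages such as Go, Shi et al. [20] recently studied its complexity. The problem is NP-complete with three threads and five unbounded channels, even when every receive is paired with its send. Their experiments suggest that gross inconsistency is easier to detect. They produced negative instances by repeatedly mutating the pairing, making a number of mutations proportional to the length of the execution. A simple saturation procedure rejected nearly all of them.

Channel semantics gives a natural way to study such failures. Deleting a message from a legal run leaves a legal run, so any inconsistent subset of the messages refutes the whole execution. Such a subset can serve as a bug report, and it can be found in an incomplete log. We therefore ask: *if an execution is far from consistent, must a few of its messages already be inconsistent, and can they be found without reading the rest?*

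### 1.1 Motivating Example

Two workers share an unbounded task queue, which carries the tasks $a_i$ and $b_i$. Separate channels carry the signals *go* and *done*.

$$
\begin{aligned}
\tau_1&:\ \mathsf{snd}(a_1)\,\mathsf{snd}(go)\,\mathsf{snd}(a_2)\,\mathsf{rcv}(a_1)\cdots\mathsf{snd}(a_\ell)\,\mathsf{rcv}(a_{\ell-1})\,\mathsf{rcv}(done)\,\mathsf{rcv}(a_\ell)\\
\tau_2&:\ \mathsf{rcv}(go)\,\mathsf{snd}(b_1)\,\mathsf{rcv}(b_1)\cdots\mathsf{snd}(b_\ell)\,\mathsf{rcv}(b_\ell)\,\mathsf{snd}(done)
\end{aligned}
$$

The signal *go* puts $a_1$ ahead of $b_1$ in the queue. If $a_i$ is ahead of $b_i$, then it is received first, which puts $a_{i+1}$ ahead of $b_{i+1}$. Hence $a_\ell$ is received before $b_\ell$, contradicting *done*.

Every proper subset of these messages is consistent, so inconsistency need not have a short explanation. However, one deletion repairs this execution. The question is whether long explanations can remain necessary when many deletions are needed.

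### 1.2 The Locality Problem: Two Variants

Let $X$ be an execution with $n$ messages and a given reads-from relation. Let $\mathrm{dist}(X)$ be the least number of messages whose deletion makes $X$ consistent. We call $X$ *$\varepsilon$-far* if $\mathrm{dist}(X)>\varepsilon n$.

- A *witness* is an inconsistent set of messages. We ask for the size of a smallest witness in an $\varepsilon$-far execution.
- An *$\varepsilon$-tester* is a randomized algorithm that queries individual events. It must accept consistent executions and reject $\varepsilon$-far ones, each with probability at least $2/3$. We ask how many queries it needs.

### 1.3 Summary of Results

We write $t$ for the number of threads, $m$ for the number of channels, and $K$ for the sum of the finite capacities. An unbounded channel is *simple* if one thread performs all its sends or one thread performs all its receives. An actor's mailbox is an example. Every other unbounded channel is *shared*, and $u$ denotes the number of shared channels. Bounded channels may be used by any threads.

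| Setting | Worst-case size of a smallest witness | Queries |
|---|---|---|
| $u\le1$ | $O(3^tt^2(K+1)/\varepsilon^2)$ | $O(\log n)$ for fixed $t,m,K,\varepsilon$ |
| $u=1$, $t=3$, $m=K=2$ | $\Omega(1/\varepsilon^2)$ | as above |
| $u=m=2$, $t=3$, small fixed $\varepsilon$ | $\Omega(n)$ | $\Omega(n)$ |
| $u=m=2$, $t=2$, small fixed $\varepsilon$ | $\Omega(\sqrt{n/\log n})$ | not determined |

Our main result is that, with one shared channel, widespread inconsistency has an explanation whose size is independent of $n$.

**Theorem 1.** *If $u\le1$ and $0<\varepsilon\le1$, then every $\varepsilon$-far execution has a witness of $O(3^tt^2(K+1)/\varepsilon^2)$ messages.*

The numbers of simple and of synchronous channels are unrestricted. A vanishing logging rate therefore suffices when $t$, $K$ and $\varepsilon$ are fixed. Indeed, let $q$ be the bound for $\varepsilon/2$. Greedy removal gives at least $\varepsilon n/(2q)$ disjoint witnesses. Logging each message independently with probability $(4q/(\varepsilon n))^{1/q}$ retains one of them with probability at least $1-e^{-2}$.

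The factor $K$ is necessary: consider one thread that sends $2K+2$ messages on a channel of capacity $K$ and then receives them in order. The exponent of $\varepsilon$ is also necessary.

**Theorem 2.** *For arbitrarily small $\varepsilon>0$, there are arbitrarily large $\varepsilon$-far executions with three threads, one unbounded channel and one channel of capacity 2, in which every witness has $\Omega(1/\varepsilon^2)$ messages.*

The events of a small witness may lie far apart in the logs. They can still be found quickly.

**Theorem 3.** *Fix $t,m,K$ and $\varepsilon>0$. Executions with $u\le1$ have an $\varepsilon$-tester that makes $O(\log n)$ queries and rejects only after finding a witness.*

A second shared channel makes both quantities as large as possible.

**Theorem 4.** *There are constants $\varepsilon,\delta>0$ such that the following hold for infinitely many $n$, with three threads and two channels, both unbounded.*

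1. *Some $\varepsilon$-far execution has no witness of at most $\delta n$ messages.*
2. *Every $\varepsilon$-tester makes at least $\delta n$ queries, even if it is adaptive and may err on both sides.*

On two threads with unbounded channels, consistency is decidable in quadratic time [20]. Even there, witnesses can be polynomially large.

**Theorem 5.** *There are constants $\varepsilon,\delta>0$ such that, for infinitely many $n$, some $\varepsilon$-far execution with two threads and two channels, both unbounded, has no witness of at most $\delta\sqrt{n/\log n}$ messages.*

Thus, for any fixed bounds $t\ge2$, $K$ and $u$, witness size is bounded by a function of $\varepsilon$ exactly when $u\le1$. This boundary differs from that of tractability. The setting of Theorem 5 is polynomial, whereas that of Theorem 2 is NP-hard (Section 4.1).

**Outline.** Section 2 fixes the model. Section 3 establishes Theorems 1 and 3, and Section 4 establishes Theorems 2, 4 and 5. The lemmas are proved in the appendices.

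## 2 Preliminaries

**Executions.** We use the model of the problem VCh-rf of [20]. An *execution* consists of send and receive events, a total order $<_{\mathsf{po}}$ on the events of each thread, a capacity in $\mathbb N\cup\{\infty\}$ for each channel, and a reads-from relation. This relation pairs each receive with its own send on the same channel. Paired events are *partners*.

A *message* $x$ is either a matched pair $(\mathsf{snd}(x),\mathsf{rcv}(x))$ or an unmatched send. We let $n$ count messages, so there are at most $2n$ events. A channel is *bounded* if its capacity is finite, and *synchronous* if its capacity is 0. The capacity-unbounded channels of [20], which can never block a send, may be given capacity $\infty$.

**Consistency.** A *concretization* is a total order on the events that extends $<_{\mathsf{po}}$ and satisfies the following on every channel.

- **(C1)** Each receive follows its send, and matched messages are received in the order in which they are sent.
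- **(C2)** Unmatched sends follow all matched sends.
- **(C3)** If the capacity $k$ is positive and finite, no prefix has more than $k$ messages sent and not received. If $k=0$, each send is immediately followed by its receive, in another thread.

An execution is *consistent* if it has a concretization. We identify a set of messages with the *sub-execution* formed by their events. Deleting a message preserves (C1)–(C3), so sub-executions of consistent executions are consistent.

An unmatched send on a bounded channel is *stuck*. Any $K+1$ stuck messages form a witness.

**Queries.** A tester knows the capacities and the length of each thread. A query names a thread and a position in it. The answer gives the operation and channel of that event, and the thread and position of its partner, if it has one.

## 3 Small Witnesses and Fast Testers with One Shared Channel

Assume $u\le1$. The shared channel, if there is one, is the *main channel*, and its matched messages are the *main messages*. We keep these designations in sub-executions.

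Our plan is to delete few messages and split the remaining events into small pieces whose concretizations can be combined. Cutting a run into short time intervals does not achieve this, because the main channel may hold $\Omega(n)$ messages at once. Each piece will instead occupy several separate time intervals.

### 3.1 Forced Orderings and Obstructions

**Forced arcs.** We place the following *forced arcs* between events.

- **(A1)** $e\to f$ if $e<_{\mathsf{po}}f$, or if $e$ is a send with partner $f$.
- **(A2)** For matched $x,y$ on one channel, $\mathsf{snd}(x)\to\mathsf{snd}(y)$ if $\mathsf{rcv}(x)<_{\mathsf{po}}\mathsf{rcv}(y)$, and $\mathsf{rcv}(x)\to\mathsf{rcv}(y)$ if $\mathsf{snd}(x)<_{\mathsf{po}}\mathsf{snd}(y)$.
- **(A3)** $\mathsf{snd}(x)\to\mathsf{snd}(y)$ if $x$ is matched and $y$ is unmatched on the same channel.
- **(A4)** $\mathsf{rcv}(x_0)\to f$ if $x_0$ is matched, and one thread sends $x_0,\dots,x_k$ in this order on a channel of finite capacity $k$ and later performs $f$.

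Rules (A1)–(A3) are single applications of saturation rules of [20]. Rule (A4) adapts the capacity edges of Lohrey and Muscholl [16].

The *support* of an arc consists of the messages named in its rule, including those of its endpoints. It has at most $K+2$ messages. Every concretization of a sub-execution containing the support orders the endpoints as the arc does. For (A4) with $k\ge1$, this holds because $x_0$ must be received before $x_k$ is sent.

**The constraint graph.** The digraph $G$ contains all forced arcs, with weight 0 and length 0. For every main message $x$ it also contains two *main arcs*, each of length 1 and support $\{x\}$:

$$\mathsf{snd}(x)\to\mathsf{rcv}(x)\ \text{ of weight }+1,\qquad \mathsf{rcv}(x)\to\mathsf{snd}(x)\ \text{ of weight }-1.$$

We write $d_G$ for distance with respect to lengths. An *obstruction* is a closed walk of nonnegative weight that contains a forced arc. Its support is the union of the supports of its arcs.

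**Lemma 1.** *The support of an obstruction is a witness.*

The reason is that a FIFO run can be timed so that every main message takes exactly one time unit.

**Parameters.** Given $0<\varepsilon\le1$, put

$$L=\lceil 2t/\varepsilon\rceil,\qquad \Delta=3^t(L+3),\qquad h=4t(\Delta+2),\qquad W=\lceil 2h(K+1)/\varepsilon\rceil.$$

An obstruction is *short* if it has at most $h$ arcs. Its support then has at most $h(K+2)\le W$ messages.

**Lemma 2.** *Suppose that $G$ has no short obstruction. If the prefix weights of a walk take at most $\Delta+2$ values, then some walk with the same endpoints and weight has fewer than $h/2$ arcs.*

### 3.2 Cutting the Main Channel

The example of Section 1.1 shows that long obstructions can exist without short ones. We remove them by a decomposition that uses only the fact that $t$ chains of length-zero arcs cover $G$.

**Lemma 3.** *One can remove the main arcs of at most $\varepsilon n/2$ messages so that, whenever $e$ reaches $f$ in the remaining graph $G'$, we have $d_G(e,f)\le\Delta$.*

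Call a main message *retained* if its main arcs belong to $G'$. Both its events lie in the same strongly connected component of $G'$. In the absence of short obstructions, each component behaves like a pipeline with at most $\Delta+1$ stages.

**Lemma 4.** *Suppose that $G$ has no short obstruction. Every strongly connected component $C$ of $G'$ has a phase function $\mathrm{ph}:C\to\{0,\dots,\Delta\}$ with the following properties.*

1. *Phases do not decrease along forced arcs within $C$.*
2. *Every retained main message $x$ in $C$ has $\mathrm{ph}(\mathsf{rcv}(x))=\mathrm{ph}(\mathsf{snd}(x))+1$.*
3. *Keep only the forced arcs between events of equal phase in $C$, and contract each retained main message to a node. The resulting digraph is acyclic.*

### 3.3 Combining Local Concretizations

**Layouts.** A *layout* partitions the events into a sequence of *slots*, and groups the slots into *pieces*. The slots of a piece need not be consecutive. We require the following.

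- **(L1)** No arc of types (A1)–(A3) leads to an earlier slot.
- **(L2)** Every message on a bounded channel is matched and lies within one slot.
- **(L3)** Every main message lies within one piece. For any two main messages, the slots of their sends compare in the same way ($<$, $=$ or $>$) as the slots of their receives.

A layout restricts to a layout of every sub-execution. A piece is *consistent* if the set of messages having an event in it is consistent.

**Lemma 5.** *An execution that has a layout with only consistent pieces is consistent.*

To construct a layout, we cut a topological order from Lemma 4(3) into pieces. We then order the events by phase first and by piece second.

**Lemma 6.** *If $X$ has no stuck message and no short obstruction, then deleting at most $\varepsilon n$ messages leaves an execution with a layout whose pieces have at most $2W$ events each.*

**Witness size.** Take the parameters for $\varepsilon/2$, and let $q=2W=O(3^tt^2(K+1)/\varepsilon^2)$. Suppose that $X$ has no witness of at most $q$ messages. If $n\le q$, then $X$ is consistent. Otherwise, delete the stuck messages, of which there are at most $K\le\varepsilon n/2$.

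By Lemma 1 there is no short obstruction. Lemma 6 therefore gives a layout after at most $\varepsilon n/2$ further deletions. Each piece meets at most $q$ messages and is thus consistent. Lemma 5 gives $\mathrm{dist}(X)\le\varepsilon n$, which proves Theorem 1.

### 3.4 A Tester with Logarithmically Many Queries

In this subsection $t,m,K,\varepsilon$ are constants. We may assume that $n$ is large, since otherwise the tester can read everything.

The preceding proof uses three kinds of witness: stuck messages, short obstructions and inconsistent pieces. Obstructions may span long stretches of a thread, and we find them by sampling at every distance scale.

**Lemma 7.** *Fix $\gamma>0$. There is a procedure with $O(\log n)$ queries such that, if $X$ has at least $\gamma n$ short obstructions with pairwise disjoint supports, the queried messages are inconsistent with probability $\Omega(1)$.*

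Inconsistent pieces are found by local exploration. Let $\Gamma$ be the undirected graph on the events of $X$ that joins partners and joins consecutive events of a thread. Its degree is at most 3.

**Lemma 8.** *Fix $q$ and $\gamma>0$. Suppose that a sub-execution $X'$ of $X$ has $\mathrm{dist}(X')>\gamma n$ and a layout with pieces of at most $q$ events. Then, for $\Omega(n)$ events $e$, the messages meeting a ball of constant radius around $e$ in $\Gamma$ are inconsistent.*

**The tester.** Take the parameters for $\varepsilon/4$. Query $K+1$ random events, run the procedure of Lemma 7, and explore the ball of Lemma 8 around a random event. Repeat this a sufficiently large constant number of times. Reject if and only if the queried messages are inconsistent.

A consistent execution is never rejected. Let $X$ be $\varepsilon$-far, and take a maximal family of short obstructions with disjoint supports.

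- If at least $\varepsilon n/4$ messages are stuck, the random events include $K+1$ of them with probability $\Omega(1)$.
- If the supports cover at least $\varepsilon n/4$ messages, Lemma 7 applies with $\gamma=\varepsilon/(4W)$.
- Otherwise, delete the stuck messages and the supports, and apply Lemma 6. The remaining execution has distance greater than $\varepsilon n/4$, so Lemma 8 applies.

This proves Theorem 3.

## 4 Lower Bounds on Witnesses and Queries

A FIFO channel realizes an increasing map from sends to receives. Our constructions use the fact that a constant number of increasing maps can form an expander.

**Fact** (Bourgain and Yehudayoff [7]; see [10, Theorem 1]). *There are constants $d_0$ and $c_0>0$ such that, for infinitely many $N$, there are strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $[N]$ to $[N]$ with $|\bigcup_j\psi_j(S)|\ge(1+c_0)|S|$ whenever $|S|\le N/2$.*

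By doubling $d_0$, we assume that the list of maps is closed under inversion.

### 4.1 Gates on Two Channels

**Wires and gates.** A *wire* $w$ is a pair of messages $w^+,w^-$ on one channel. It is *on* if $w^+$ precedes $w^-$, and *off* otherwise. By (C1), this has the same meaning at both ends of the wire.

A *gate* gives each thread a short sequence of events. In the table, inputs precede the semicolon and denote receives. Outputs follow it and denote sends.

| Gate | $\tau_1$ | $\tau_2$ | $\tau_3$ | Enforces |
|---|---|---|---|---|
| $\mathsf{fork}(x;y,z)$ | $x^-y^-z^-$ | $y^+z^+x^+$ | | if $x$ is on, so are $y,z$ |
| $\mathsf{choice}(;y,z)$ | $y^+z^-$ | $z^+y^-$ | | $y$ or $z$ is on |
| $\mathsf{and}(x,y;z)$ | $x^-y^+$ | $y^-z^-$ | $z^+x^+$ | if $x,y$ are on, so is $z$ |
| $\mathsf{set}(;y)$ | $y^+y^-$ | | | $y$ is on |
| $\mathsf{check}(x;)$ | $x^-x^+$ | | | $x$ is off |

The gates $\mathsf{copy}(x;y)$ and $\mathsf{drop}(x;)$ are forks with outputs omitted. The encoding of a bit by the order of two messages, and the three-thread cycle in $\mathsf{and}$, come from the reductions of [20].

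**Reduction.** Let $\varphi$ be a CNF formula with ordered variables and ordered clauses. Suppose that its variable–clause occurrences are partitioned into $d\ge1$ increasing matchings $M_1,\dots,M_d$.

Channel $\mathsf{ch}_1$ carries a *tape* of wires. The tape lists two wires for each variable $v$, named $v{=}0$ and $v{=}1$, followed by one *accumulator* for each clause. The execution $X_\varphi$ is the thread-wise concatenation of the following gates.

1. For each variable, a $\mathsf{choice}$ outputs $v{=}0$ on $\mathsf{ch}_1$ and $v{=}1$ on $\mathsf{ch}_2$, and a $\mathsf{copy}$ moves the latter to $\mathsf{ch}_1$. Then a $\mathsf{set}$ creates each accumulator.
2. For $j=1,\dots,d$, pass $j$ reads the tape in order and writes it back by $\mathsf{copy}$ gates, with two exceptions for each occurrence $(v,C)\in M_j$. The wire for the value of $v$ that falsifies the occurrence goes through a $\mathsf{fork}$, whose second output is on $\mathsf{ch}_2$. The accumulator of $C$ goes through an $\mathsf{and}$ with that output.
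3. A final pass applies $\mathsf{drop}$ to the variable wires and $\mathsf{check}$ to the accumulators.

With $n_v$ variables and $n_c$ clauses, $X_\varphi$ has $\Theta(d(n_v+n_c))$ messages. Each clause has $d+1$ successive accumulator wires.

**Lemma 9.** *Suppose that each variable occurs in at most $B\ge1$ clauses, and that both channels are unbounded.*

1. *Some assignment falsifies at most $B\cdot\mathrm{dist}(X_\varphi)$ clauses.*
2. *A set $Y$ of messages is consistent if the clauses whose accumulator wires all lie entirely in $Y$ are simultaneously satisfiable.*

*If every $M_j$ is a single occurrence, both statements also hold when $\mathsf{ch}_2$ has capacity 2.*

In particular, $X_\varphi$ is consistent exactly when $\varphi$ is satisfiable. Exact checking is therefore NP-hard in the setting of Theorem 2.

### 4.2 Linear Bounds with 3 Threads

**Overview.** Following Bogdanov, Obata and Trevisan [6], we use an overdetermined linear system whose small subsystems are independent. The occurrences must form a constant number of increasing matchings. We arrange this by placing a local code at each vertex of a monotone expander, as in expander codes [21].

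**Lemma 10.** *There is a constant $D$ such that, for infinitely many $N$, there is a $(3DN/2)\times DN$ matrix $A$ over $\mathbb F_2$ with the following properties.*

1. *Every set of at most $N/25$ rows is linearly independent.*
2. *For uniformly random $b$, with probability $1-o(1)$, every $x$ violates at least $1/20$ of the equations $Ax=b$.*
3. *Expanding each equation into clauses gives a formula $\varphi_b$ of size $\Theta(N)$ whose occurrences form $O(1)$ increasing matchings. Only the signs depend on $b$, and those of each clause depend on one entry of $b$.*

**Witnesses.** Let $X_b=X_{\varphi_b}$, which has $n=\Theta(N)$ messages. For $b$ as in Lemma 10(2), Lemma 9(1) gives $\mathrm{dist}(X_b)=\Omega(N)$. Any $N/25$ or fewer clauses are satisfiable by Lemma 10(1). Hence any $N/25$ or fewer messages are consistent by Lemma 9(2). This proves Theorem 4(1).

**Queries.** The vector $b$ determines only which of a variable's two adjacent gates in a pass is the fork. This does not affect the number of events that the pair of gates contributes to any thread. Thread lengths are therefore independent of $b$, and a query can be answered by reading at most two entries of $b$, one for each end of the message.

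Compare a uniform $b$ with $b=Ax$ for uniform $x$. The first gives an $\varepsilon$-far execution with probability $1-o(1)$, and the second always gives a consistent one. In both cases, any $N/25$ or fewer entries of $b$ are independent and uniform. An adaptive algorithm with at most $N/50$ queries thus has the same distribution of transcripts in both cases. This proves Theorem 4(2).

**One shared channel.** Take $\varphi_b$ with $b$ as in Lemma 10(2). Put each occurrence in its own matching, and give $\mathsf{ch}_2$ capacity 2. Now $d=\Theta(N)$ and $n=\Theta(N^2)$, while the distance is still $\Omega(N)$. The execution is thus $\varepsilon$-far for some $\varepsilon=\Theta(1/N)$.

By Lemma 9(2), a witness contains all $d+1$ accumulator wires of more than $N/25$ clauses. It therefore has $\Omega(N^2)=\Omega(1/\varepsilon^2)$ messages. Concatenating copies of the execution preserves both the relative distance and the least witness size. This proves Theorem 2.

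### 4.3 Polynomial Witnesses with 2 Threads

**Overview.** The $\mathsf{and}$ gate needs three threads, so we use a different mechanism. Two threads run almost the same program. Whenever $\tau_1$ leads $\tau_2$ by $y$ steps, FIFO order forces it to lead by $y+1$ steps elsewhere. Expansion makes this inference survive deletions, and eventually the lead exceeds an imposed limit. A small set of messages, however, rules out only quadratically many values of $y$.

**The maps.** Take the maps $\psi_j$ of the Fact on a large set $[R]$, and let $N=\lfloor e^{R/8}\rfloor$. Choose $\alpha_1,\dots,\alpha_R\in\{0,\dots,N-1\}$ with

$$\frac1R\sum_{p=1}^R\cos(2\pi k\alpha_p/N)\le\frac12\qquad\text{for all }0<k<N.\tag{1}$$

By Hoeffding's inequality, a random choice fails for each $k$ with probability at most $e^{-R/8}$. So such numbers exist.

Order $V=[R]\times\{0,\dots,N-1\}$ lexicographically. For $a=(p,x)$, call $p$ its *row*, and write $a+y$ for $(p,x+y)$. Consider the $d=d_0+3$ partial maps $\phi_1,\dots,\phi_d$ that send $(p,x)$ to

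$$(p,x),\qquad(\psi_j(p),x)\ \ (j\le d_0),\qquad(p,x+\alpha_p),\qquad(p,x+\alpha_p-N),$$

each defined when its value lies in $V$. Write $\Phi(P)=\bigcup_j\phi_j(P)$.

**Lemma 11.** *There is a constant $0<\eta_0\le1/4$ such that $|\Phi(P)|\ge(1/2+\eta_0)|V|$ whenever $|P|\ge|V|/2$.*

Put $\ell=4d$, $\eta=\eta_0/(5(d+1))$ and $H=\lfloor\eta N\rfloor$. Obtain $f_j$ from the formula for $\phi_j$ by adding $\ell$ to the second coordinate, and $g_j$ by subtracting $\ell+1$. Again, each map is defined when its value lies in $V$.

**Reduction.** Each thread performs *sweeps* $i=0,\dots,2d+1$. A sweep consists of one *cell* $(i,a)$ for each $a\in V$, in order. The following messages are present whenever both their cells exist.

- On $\mathsf{ch}_1$, each thread sends itself a message from $(i,a)$ to $(i+1,a)$.
- On $\mathsf{ch}_2$, for $1\le j\le d$, thread $\tau_1$ sends itself a message from $(2j,a)$ to $(2j+1,f_j(a))$. Thread $\tau_2$ does the same with $g_j$.
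- On $\mathsf{ch}_2$ there are also *anchors*. One goes from cell $(1,a)$ of $\tau_1$ to cell $(1,a)$ of $\tau_2$. Another goes from cell $(0,a)$ of $\tau_2$ to cell $(0,a+H)$ of $\tau_1$.

A cell contains, in this order, at most one receive on $\mathsf{ch}_1$, at most one event on $\mathsf{ch}_2$, and at most one send on $\mathsf{ch}_1$. There are $n=\Theta(RN)$ messages, so $H=\Theta(n/\log n)$.

**Lemma 12.** *Every set $Y$ of messages with $(2\ell+1)|Y|^2<H$ is consistent.*

**Lemma 13.** *For some constant $\varepsilon>0$ and all large $R$, the execution is $\varepsilon$-far.*

These two lemmas prove Theorem 5.

## 5 Other Related Work

**Consistency and linearizability.** Shi et al. [20] study exact consistency in our model. Di Giusto et al. [9] compare message sequence charts under mailbox, per-sender and global FIFO queues. For linearizability of queues with distinct values, Abdulla et al. [1] show that a violation is visible on two values. Section 1.1 shows that no such exact statement holds when only program order is known.

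**Property testing.** Regular languages are testable with constantly many queries [2], and Thokair et al. [22] obtain a constant-sample tester for data races. In both cases the input is already totally ordered. Cutting into small pieces also underlies testers for minor-closed graph properties [5]. Here deletion does not remove program order between pieces, which is why we need layouts. Sampling at all distance scales is familiar from sortedness testing, introduced in [12]. For acyclicity of general digraphs, near-linear query lower bounds are known [8].

**Techniques.** The timing in Lemma 1 is Roberts's unit representation of proper interval families [18]. Robinson and Schmid [19] relate message delays to the numbers of forward and backward messages on cycles. Our phases resemble the levels of one-queue layouts [13].

Lemma 3 uses the shifting method of Baker [4] and of Klein, Plotkin and Rao [15]. Its conclusion is a bounded quasipartition in the sense of [17]. Two-queue expanders were constructed in [10], which also describes Kannan's idea of using one copy of the vertex set per matching. Lemma 11 combines random Cayley graphs [3] with the monotone replacement product of Dvir and Wigderson [11].

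## 6 Conclusion

For a fixed number of threads and a fixed total bounded capacity, widespread inconsistency has small explanations as long as at most one unbounded channel is shared. With a fixed number of channels, logarithmically many queries find such an explanation. Two shared channels destroy the bound on witness size, and on three threads they rule out sublinear testing.

We have not determined whether the factor $3^t$ in Theorem 1 is necessary, or whether Theorems 3 and 5 are tight. The constants in our tester are large, and we have not evaluated it experimentally.

## A Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** Suppose that the support has a concretization. We assign strictly increasing real times $T$ to its events, with $T(\mathsf{rcv}(x))=T(\mathsf{snd}(x))+1$ for every main message $x$.

Proceed in order, keeping the current time below the deadline $T(\mathsf{snd}(x))+1$ of every main message in transit. By (C1), the next main receive belongs to the message with the earliest deadline, and we give it that time. Any other event gets a time above the current one and below all pending deadlines.

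Along the obstruction, a main arc changes $T$ by its weight, and a forced arc strictly increases $T$. The total change is therefore positive, although the walk is closed. ∎

**Proof of Lemma 2.** Suppose that the walk has at least $h/2=2t(\Delta+2)$ arcs. Among its first $h/2+1$ visits, three have the same thread and the same prefix weight. Let $e$ and $f$ be the events of the first and third. The segment from $e$ to $f$ has weight 0 and between 2 and $h/2$ arcs.

If $f<_{\mathsf{po}}e$, the arc $f\to e$ closes a short obstruction. Hence $e\le_{\mathsf{po}}f$, and we can replace the segment by at most one arc of type (A1). This shortens the walk, preserves its weight and introduces no new prefix weight. Repeat as long as possible. ∎

### A.2 Proofs for Section 3.2

**Proof of Lemma 3.** We construct graphs $G_i$ on the events of $\tau_1,\dots,\tau_i$, containing all forced arcs among these events. We maintain that reachability from $e$ to $f$ in $G_i$ implies $d_G(e,f)\le\Delta_i$, where $\Delta_0=0$ and $\Delta_i=3\Delta_{i-1}+L+3$. The graph $G_0$ is empty.

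*Construction.* Form $J$ by adding to $G_{i-1}$ the events of $\tau_i$ and all arcs of $G$ between $\tau_i$ and $\tau_1,\dots,\tau_i$. Form $J^+$ by also adding a shortcut of length $\Delta_{i-1}$ from $e$ to $f$ whenever $e$ reaches $f$ in $G_{i-1}$. Distances in $J^+$ are at least those in $G$.

Consider a strongly connected component $C$ of $J$ that meets $\tau_i$. Let $\rho$ be its first event in $\tau_i$, and put $\lambda(e)=d_{J^+}(e,\rho)$ for $e\in C$. Within $C$, the function $\lambda$ does not decrease along forced arcs, and it changes by at most 1 along main arcs of $J$.

Choose $\theta\in\{0,\dots,L-1\}$ uniformly, and call $\lfloor(\lambda(e)+\theta)/L\rfloor$ the *band* of $e$. Remove the main arcs within $C$ that join different bands. Doing this for every such $C$ gives $G_i$. Each message loses its arcs at this stage with probability at most $1/L$. Bands do not decrease along the remaining arcs within $C$.

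*Two events of $\tau_i$.* Suppose that $e,f\in\tau_i$ and $e$ reaches $f$ in $G_i$. If $e\le_{\mathsf{po}}f$, then $d_G(e,f)=0$. Otherwise they lie on a closed walk of $G_i$, so they share a component $C$ and a band. Thus $0\le\lambda(e)-\lambda(f)\le L-1$.

Follow a shortest path from $e$ to $\rho$ in $J^+$. It stays in $C$. Because of the shortcuts, its consecutive visits to $\tau_i$ are at most $\Delta_{i-1}+2$ apart. Let $w$ be its first event in $\tau_i$ with $\lambda(w)<\lambda(f)$ or $w=\rho$. Then $w\le_{\mathsf{po}}f$. The preceding visit $w'$ to $\tau_i$ has $\lambda(w')\ge\lambda(f)$, so it is at distance at most $L-1$ from $e$. Hence $d_G(e,f)\le L+\Delta_{i-1}+1$.

*Arbitrary events.* A walk of $G_i$ that avoids $\tau_i$ is a walk of $G_{i-1}$. Split any other walk at its first and last visits to $\tau_i$. Its endpoints are then at distance at most

$$2(\Delta_{i-1}+1)+(L+\Delta_{i-1}+1)=\Delta_i.$$

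Finally, $\Delta_t\le\Delta$, and the expected number of affected messages is at most $tn/L\le\varepsilon n/2$. Take $G'=G_t$ for an outcome that meets this bound. ∎

**Proof of Lemma 4.** We first show that walks of $G'$ within $C$ have weight at most $\Delta$. Otherwise, take a minimal subwalk of weight $\Delta+1$, from $e$ to $f$. Its prefix weights lie in $\{0,\dots,\Delta+1\}$. By Lemma 3, some walk of $G$ from $f$ to $e$ has at most $\Delta$ main arcs. Its weight is at least $-\Delta$, and its prefix weights take at most $\Delta+1$ values.

Shortening both walks by Lemma 2 gives a closed walk of positive weight with fewer than $h$ arcs. It contains a forced arc, because a closed walk of main arcs has weight 0. This is a short obstruction, a contradiction.

Let $\mathrm{ph}(e)$ be the maximum weight of a walk within $C$ that ends at $e$, allowing the empty walk. Then $0\le\mathrm{ph}(e)\le\Delta$. Every arc $e\to f$ of weight $w$ in $C$ satisfies $\mathrm{ph}(f)\ge\mathrm{ph}(e)+w$, which gives (1) and (2).

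A cycle in the digraph of (3) lifts to a closed walk that contains a forced arc, and on which every arc's weight equals its change of phase. This walk has weight 0 and at most $\Delta+1$ prefix weights. Remove one forced arc, shorten the rest by Lemma 2, and restore the arc. We again obtain a short obstruction. ∎

### A.3 Proofs for Section 3.3

**Proof of Lemma 5.** Fix a concretization for each piece. List the slots in order, and order each slot as in the concretization of its piece.

The result respects every arc of types (A1)–(A3). Between slots this follows from (L1). Within a slot it holds because the support of such an arc consists of the messages of its endpoints. In particular, program order and (C2) hold, and sends precede their receives.

On a simple channel, all sends or all receives are ordered by $<_{\mathsf{po}}$, so (A2) gives (C1). On the main channel, (L3) gives (C1) for messages sent in different slots. Two main messages sent in the same slot are received in a common slot, and one concretization orders both their ends.

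By (L2), a bounded channel is empty between slots. Within a slot it carries whole messages, ordered as in a concretization. Thus (C1) and (C3) hold for it. In particular, the two events of a synchronous message remain adjacent. ∎

**Proof of Lemma 6.** Take $G'$ from Lemma 3, and order its strongly connected components topologically. Call a component *large* if it has more than $W$ events.

*Slots and pieces.* Split each maximal run of other components greedily into groups of at most $2W$ events, so that all groups but the last in the run have more than $W$ events. Each group is one slot and one piece.

For a large component, cut a topological order of the digraph of Lemma 4(3) into pieces of $W$ consecutive nodes, the last possibly smaller. Each piece has at most $2W$ events. A slot consists of the events with a given phase and piece. Order these slots by phase and then by piece.

No forced arc leads to an earlier slot. Retained main messages satisfy (L3): each lies within one group, or goes from slot $(i,P)$ to slot $(i+1,P)$ of one large component.

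*Number of slots.* A large component $C$ has at most $2(\Delta+1)|C|/W$ slots. At most $2n/W$ groups have more than $W$ events, and there are at most $2n/W+1$ other groups. Hence there are at most $4(\Delta+2)n/W$ boundaries between consecutive slots.

*Deletions.* Let $U$ be the union of the slots before some boundary. Fix a thread and disregard its last event in $U$. On a channel of finite capacity $k$, at most $k$ of its other sends in $U$ have their receive outside $U$. Otherwise an arc of type (A4) would enter $U$ from outside.

Thus at most $t(K+1)$ messages on bounded channels cross each boundary. Deleting all of them costs at most

$$t(K+1)\cdot4(\Delta+2)n/W\le\varepsilon n/2$$

messages and establishes (L2). Also delete the at most $\varepsilon n/2$ main messages that were not retained. ∎

### A.4 Proofs for Section 3.4

**Proof of Lemma 7.** The *kind* of an event records its thread, operation and channel, and the thread of its partner or the absence of a partner. The number $\kappa$ of kinds is constant. Two matched events of one kind are *inverted* if their partners occur in the opposite program order. Their messages then form a witness.

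*Scripts.* Every arc of $G$ can be traversed by at most $K+3$ moves of three types: *cross* to the partner, *advance* to a later event of the same thread, and *jump* to any event. Type (A1) is an advance or a cross. Type (A2) is cross, advance, cross. Type (A3) is a jump. Type (A4) is a cross followed by $k+1$ advances. A main arc is a cross.

A short obstruction thus gives a closed sequence $e_0,\dots,e_p=e_0$ of events of its support, with $p\le h(K+3)$. Its *script* is its sequence of moves and kinds. There are constantly many scripts. Every closed sequence with the same script also describes an obstruction, since moves and kinds determine the conditions in (A1)–(A4).

An obstruction cannot consist of crosses alone. It would then stay on one main message and use the forced arc from send to receive, so its weight would be negative. We may therefore rotate the sequence so that its last move is an advance or a jump.

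*Typical events.* Put $\beta=\gamma/(12\kappa)$. A *window* of $e$ is an interval of its thread that ends at $e$. Call $e$ *sparse* if some window, of length $l$, has fewer than $2\beta l$ events of its kind. Call it *exposed* if some window, of length $l$, has at least $\beta l$ events inverted with it. All other events are *typical*.

For each kind, cover the sparse events from right to left by disjoint windows that witness sparsity. These windows contain at most $4\beta n$ events of that kind. So there are at most $\gamma n/3$ sparse events in all.

*Procedure.* A *scan* from a position queries one uniformly random position among the next $2^j$, for every $2^j\le4n$. Positions outside the thread are ignored. Backward scans are defined in the same way.

Choose a uniformly random event $f_0$, and scan backward from it. Then, for each script, try to construct $f_1,\dots,f_{p-1}$ as follows.

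- For a cross, take the partner of $f_{i-1}$.
- For an advance, scan from $f_{i-1}$ and take the earliest sampled event of the required kind.
- For a jump, do the same from position 0 of the required thread.

This uses $O(\log n)$ queries.

*Analysis.* If at least $\gamma n/3$ events are exposed, the backward scan finds an inversion with probability at least $(\gamma/6)(\beta/2)$. Otherwise, at least $\gamma n/3$ of the disjoint obstructions have only typical events. With probability at least $\gamma/6$, the event $f_0$ is the start $e_0$ of one of them.

Follow the run for its script. Write $f\preceq e$ if $f$ and $e$ have the same kind, $f\le_{\mathsf{po}}e$, and their partners, if any, are ordered in the same way. We show that each move preserves $f_i\preceq e_i$, or finds an inversion, with probability at least $\beta/2$.

A cross always preserves the relation. For an advance or a jump, the scan starts strictly before $e_i$. The positions after its start and up to $e_i$ form a window of some length $l$. Since $e_i$ is typical, at least $\beta l$ events $g$ in this window satisfy $g\preceq e_i$. The sample with $l\le2^j<2l$ is such a $g$ with probability at least $\beta/2$. In that case $f_i\le_{\mathsf{po}}g$, so either $f_i\preceq g\preceq e_i$, or $f_i$ and $g$ are inverted.

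Thus, with probability at least $(\beta/2)^p$, we find an inversion or obtain $f_{p-1}\preceq e_{p-1}$. In the latter case, the final advance or jump to $f_0=e_0$ is valid. It closes an obstruction, and Lemma 1 applies. ∎

**Proof of Lemma 8.** Call an arc of $X'$ *elementary* if it is one of the following:

- a program-order arc between consecutive events of $X'$;
- a forced arc from a send to its partner;
- an arc of type (A2) whose two program-ordered events are consecutive among their thread's matched events in $X'$ with that operation and channel;
- an arc of type (A3).

Every arc of types (A1)–(A3) is a concatenation of elementary arcs. By (L1), if its endpoints lie in one slot, so does the whole concatenation.

*Refining the layout.* Link two events if they are joined by an elementary arc within a slot, or if they form a main message. Split each piece into its connected components under these links. Order the components arbitrarily, and split every slot of the piece in that order. No arc of types (A1)–(A3) within a slot is separated, so (L1) and (L2) persist. Ties between main messages are broken identically at both ends, so (L3) persists.

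*Few pieces are spread out.* For a constant $g$, call a link *long* if it has type (A3), or if its two program-ordered events are more than $g$ positions apart in $X$.

By (L1), each channel has at most one slot containing both matched and unmatched sends. So at most $m$ pieces contain links of type (A3). The intervals defining program-order links have disjoint interiors. So do those defining links of type (A2) for a fixed operation and channel. Hence at most $(2m+1)2n/g$ other links are long. For large $g$ and $n$, at most $\gamma n/(2q)$ pieces contain a long link.

By Lemma 5, deleting all messages that meet an inconsistent piece makes $X'$ consistent. There are therefore more than $\gamma n/q$ inconsistent pieces, and at least $\gamma n/(2q)$ of them have no long link. Each link of such a piece joins events at distance at most $g+2$ in $\Gamma$. The ball of radius $q(g+2)$ around any of its events thus contains the whole piece. ∎

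## B Proofs for Section 4

### B.1 Proof for Section 4.1

**Proof of Lemma 9.** The implications in the gate table follow from program order. For example, if both inputs of $\mathsf{and}$ are on, then $z^+<x^+<x^-<y^+<y^-<z^-$.

Conversely, each gate can be scheduled on its own with the intended values. Running one thread's block before the other's makes all wires of a $\mathsf{fork}$, $\mathsf{copy}$ or $\mathsf{drop}$ on, or all of them off. For a $\mathsf{choice}$, it makes either chosen output on and the other off. For an $\mathsf{and}$, the three program-order pairs and the three wire pairs form a hexagon. This hexagon is a directed cycle only when $x,y$ are on and $z$ is off.

*(1).* Delete $\mathrm{dist}(X_\varphi)$ messages and fix a concretization of the rest. Each wire belongs to a variable or, if it is an accumulator, to a clause. Call a variable or clause *intact* if none of its wires lost a message.

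Give each intact variable a value whose wire leaves the $\mathsf{choice}$ on, and assign the other variables arbitrarily. All later wires for the chosen value of an intact variable are on. If an intact clause with only intact variables were falsified, all its accumulators would be on, contradicting its $\mathsf{check}$. So all such clauses are satisfied. Each deleted message excludes at most $B$ clauses from this argument.

*(2).* Take an assignment that satisfies the specified clauses, and evaluate the gates in order. For each other clause, choose an accumulator wire that is not entirely in $Y$. Treat it as off at the gate that receives it, whatever its value when sent. Every $\mathsf{check}$ now receives an off wire.

Schedule the gates one after another with these values. No gate has two inputs or two outputs on the same channel. On $\mathsf{ch}_1$, wires are consumed in the order in which they are produced. The same holds on $\mathsf{ch}_2$, because each $M_j$ is increasing. FIFO order can thus fail only between the two messages of a chosen wire, and $Y$ does not contain both. Restricting the schedule to $Y$ gives a concretization.

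If every $M_j$ is a single occurrence, this schedule keeps at most one wire in $\mathsf{ch}_2$, so capacity 2 suffices. The proof of (1) is unaffected by capacities. ∎

### B.2 Proof for Section 4.2

**Proof of Lemma 10.** Form a multigraph on $[N]$ with arcs $v\to\psi_j(v)$, and add loops until every out-degree is $4d_0$. Its adjacency matrix is symmetric, and its arcs are partitioned into at most $5d_0$ increasing partial maps. Its random walk is lazy and has conductance at least $c_0/(4d_0)$.

By Cheeger's inequality [14], there is a constant $p\ge1$ such that the $p$-step walk has all nontrivial eigenvalues in $[0,1/50]$. Put $D=(4d_0)^p$.

Take a left and a right copy of $[N]$. For each walk of $p$ arcs, join its start on the left to its end on the right. This gives a $D$-regular bipartite multigraph. Classify its edges by the sequence of maps used. There are $O(1)$ classes, and each is an increasing matching.

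Let $H_2$ denote binary entropy. Since $H_2(1/25)<1/4$, a union bound gives a binary $(3D/4)\times D$ matrix in which every nonempty sum of rows has weight greater than $D/25$. Introduce a variable for each edge. At each vertex, apply the rows of this matrix to the $D$ incident variables. These are the $3DN/2$ rows of $A$.

*(1).* Suppose that a nonempty set of rows sums to zero. Let $S$ and $T$ be the left and right vertices to which they belong, and let $s=|S|+|T|$. At each of these vertices, the local sum involves more than $D/25$ edges. Each such edge must cancel at its other endpoint. The expander mixing lemma [14] gives

$$\frac{sD}{50}<e(S,T)\le\frac{D|S||T|}{N}+\frac D{50}\sqrt{|S||T|}\le\frac{Ds^2}{4N}+\frac{Ds}{100}.$$

Hence $s>N/25$, and there are at least $s$ rows in the set.

*(2).* A union bound over $x$ shows that the failure probability is at most

$$2^{DN}\cdot2^{(H_2(1/20)-1)\,3DN/2}=o(1),$$

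because $H_2(1/20)<0.29$.

*(3).* Replace an equation on $w\le D$ variables by the $2^{w-1}$ clauses that exclude its falsifying assignments. Number the $O(1)$ clauses at each vertex. Order clauses by side, vertex and number, and order variables by class and left endpoint.

Classify an occurrence by the side and number of its clause and the class of its variable. Each of the resulting $O(1)$ sets is an increasing matching. Changing the right-hand side of an equation changes only the signs in its own clauses. ∎

### B.3 Proofs for Section 4.3

**Proof of Lemma 11.** Since $P\subseteq\Phi(P)$, we may assume that $P$ has density between $1/2$ and $3/4$. Let $F$ be its indicator, let $\bar F(x)$ be the average of $F(p,x)$ over $p$, and put $\zeta=|\Phi(P)\setminus P|/|V|$. Norms refer to the uniform distribution on $V$.

For every $S\subseteq[R]$, the maps $\psi_j$ reach at least $(c_0/d_0)\min(|S|,R-|S|)$ elements outside $S$. For $|S|>R/2$, this follows by expanding the complement and using closure under inversion. Applying this for each $x$ gives

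$$\|F-\bar F\|^2=\mathbb E_x\,\bar F(x)(1-\bar F(x))\le d_0\zeta/c_0.$$

The last two maps $\phi_j$ together form the permutation $\theta(p,x)=(p,x+\alpha_p\bmod N)$. Hence $\|F-F\circ\theta\|^2\le2\zeta$. The triangle inequality now gives $\|\bar F-\bar F\circ\theta\|^2=O(\zeta)$.

Expanding $\bar F$ in the characters of $\mathbb Z_N$ and using (1), we get

$$\|\bar F-\bar F\circ\theta\|^2=\sum_{k\ne0}|\widehat{\bar F}(k)|^2\,\frac1R\sum_p\bigl(2-2\cos(2\pi k\alpha_p/N)\bigr)\ge\operatorname{Var}\bar F.$$

Therefore $3/16\le\operatorname{Var}F=\|F-\bar F\|^2+\operatorname{Var}\bar F=O(\zeta)$. ∎

**Proof of Lemma 12.** For $y\in\{0,\dots,H-1\}$, order the cells by sweep, then by row, and then by time. Cell $(i,(p,x))$ has time $x$ in $\tau_1$ and time $x+y+1/2$ in $\tau_2$.

Every message, including every anchor, is sent before it is received. Channel $\mathsf{ch}_1$ is FIFO, because all sweeps order their cells in the same way.

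On $\mathsf{ch}_2$, two messages keep their order if they are sent in different sweeps, from different rows, or by the same thread. The remaining case is a message of $\tau_1$ from $(2j,(p,x))$ and a message of $\tau_2$ from $(2j,(p,x'))$. The orders of their sends and of their receives are given by the signs of

$$x-x'-y-\tfrac12\qquad\text{and}\qquad x-x'-y-\tfrac12+(2\ell+1).$$

These signs differ for at most $2\ell+1$ values of $y$. The pairs in $Y$ thus exclude fewer than $H$ values, and any remaining value gives a concretization of $Y$. ∎

**Proof of Lemma 13.** Suppose that deleting $z\le\varepsilon n$ messages leaves an execution with a concretization. Write $a\prec_i b$ if every remaining event of $\tau_1$ up to and including cell $(i,a)$ precedes every remaining event of $\tau_2$ from cell $(i,b)$ onward. This relation is preserved by decreasing $a$ or increasing $b$.

FIFO order gives the following *transfer rule*. Suppose that $a\prec_i b$ and $i'\ne i$. Suppose also that two remaining messages on one channel join $(i,a)$ with $(i',a')$ in $\tau_1$, and $(i,b)$ with $(i',b')$ in $\tau_2$. Then $a'-1\prec_{i'}b'+1$. Indeed, their two events in sweep $i$ are both sends or both receives, so their events in sweep $i'$ occur in the same order.

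*Safe positions.* Call $a\in V$ *damaged* if a deleted message has an event in some cell $(i,a)$ of either thread. At most $2z$ elements are damaged.

For $-2\le y\le H+2$, call $a=(p,x)$ *$y$-safe* if $2H\le x<N-2H$ and no element of its row within distance $2\ell$ of $a$ or of $a-y$ is damaged. All these elements exist when $R$ is large. The number of elements that are not $y$-safe is at most

$$4HR+4z(4\ell+1)\le5\eta|V|,$$

provided that $\varepsilon$ is a small enough constant.

Let $P_y=\{a:a\prec_1a-y\}$. We show by induction that $|P_y|\ge|V|/2$ for $-2\le y\le H+2$.

*Base.* If $a$ is $(-2)$-safe, the anchor at $(1,a+1)$ remains. Hence $a\prec_1a+2$, and $a\in P_{-2}$.

*Step.* Suppose that $a\in P_y$, and that $a$ and $a'=\phi_j(a)$ are both $y$-safe. Apply the transfer rule $2j-1$ times along $\mathsf{ch}_1$, once along $\mathsf{ch}_2$, and $2j$ times backward along $\mathsf{ch}_1$. This gives, in turn,

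$$
\begin{aligned}
a-(2j-1)&\ \prec_{2j}\ a-y+(2j-1),\\
a'+\ell-2j&\ \prec_{2j+1}\ a'-y-\ell-1+2j,\\
a'+\ell-4j&\ \prec_1\ a'-y-\ell-1+4j.
\end{aligned}
$$

Safety ensures that all the messages used exist and remain. Since $4j\le\ell$, monotonicity gives $a'\in P_{y+1}$. By Lemma 11,

$$|P_{y+1}|\ge|\Phi(P_y)|-(d+1)\cdot5\eta|V|\ge|V|/2.$$

*Contradiction.* The set $P_{H+2}$ contains an $(H+2)$-safe element $a$. One transfer backward along $\mathsf{ch}_1$ gives $a-1\prec_0a-H-1$. The anchor from cell $(0,a-H-1)$ of $\tau_2$ to cell $(0,a-1)$ of $\tau_1$ remains, so it is received before it is sent. This contradicts (C1). ∎
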